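# Strong Solutions of Monotone Variational Inequalities on the Simplex with Inexactness: Quasi-Polynomial Complexity and Accumulation of the Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational inequalities on the simplex in $\mathbb R^n$. The operator is monotone, $L$-Lipschitz from $\ell_1$ to $\ell_\infty$, and available with an arbitrary error of $\ell_\infty$-norm at most $\delta$. Mirror Prox reduces the weak (Minty) gap to $O(\delta)$ in $O((L/\delta)\log n)$ oracle calls. We show that no method does the same for the strong (Stampacchia) gap. For fixed $K\ge72$ and $L/\delta=n^a$ with fixed $a>0$, the number of calls needed to guarantee strong gap $K\delta$ is $n^{\Theta(\log n)}$. If $L/\delta$ is fixed and large and only $n^{o(1)}$ calls are allowed, the best strong gap that can be guaranteed as $n\to\infty$ is $\Theta(\delta\log(L/\delta))$. The lower bounds hold for all randomized methods, and the matching methods are deterministic.

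## 1 Introduction

A variational inequality (VI) with operator $g$ on a convex set $Q$ asks for a point at which the *strong gap*

$$\operatorname{Gap}(x)=\max_{u\in Q}\langle g(x),x-u\rangle$$

vanishes. For monotone operators, the Mirror Prox method of Nemirovski [2] controls the smaller *weak gap* $\max_{u\in Q}\langle g(u),x-u\rangle$. On the simplex with the entropy prox-function, its complexity is only logarithmic in the dimension.

Stonyakin, Vorontsova and Alkousa [1] studied Mirror Prox for operators known up to a bounded error. They pose the strong VI, pass to the weak one, and observe that the error does not accumulate in their estimate. They illustrate this on matrix games with the entropy setup. For continuous monotone operators the two problems have the same exact solutions, but not the same approximate ones. This leaves a basic question: can the original VI be solved efficiently to an accuracy proportional to the oracle error?

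We answer this question negatively and determine the cost. Let $\kappa=L/\delta\ge2$. For monotone Lipschitz operators on the simplex, with worst-case errors, we prove the following.

- For every fixed $K\ge1$ and $\kappa=n^a$ with fixed $a>0$, every randomized method needs $n^{\Omega(\log n)}$ calls to reach $\operatorname{Gap}\le K\delta$ (Theorem 2). Thus no method does it in a number of calls polynomial in $n$ and $\kappa$.
- An explicit proximal method reaches $\operatorname{Gap}\le72\delta$ in $n^{O(\log\kappa)}$ calls (Theorem 1). So the quasi-polynomial lower bound is tight.
- For fixed large $\kappa$, methods with $n^{o(1)}$ calls must amplify the error by a factor $\Omega(\log\kappa)$ (Theorem 3). Restarts of Mirror Prox attain this factor (Proposition 1).

**Earlier work.** Near-optimal Euclidean methods for strong solutions are due to Diakonikolas [3]; see [4, 5] for stochastic oracles and [6] for relative errors. For nonexpansive maps in normed spaces, Lee's estimate for an inexact Halpern-type method [7] contains an error term of order $\delta\log N$ after $N$ steps. That is an upper bound for one method.

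Devolder, Glineur and Nesterov [8] proved, in a different oracle model, that fast gradient methods must accumulate errors. There a slower polynomial method avoids the accumulation. Superpolynomial query bounds are known for fixed points without monotonicity [9] and for convex minimization from erroneous function values [10]. In our examples the operator is exactly monotone and the whole vector is observed, with an error that is an arbitrarily small fraction of the required accuracy. We know of no earlier superpolynomial lower bound in this setting.

## 2 Problem Statement and Examples

Let $Q=\{x\in\mathbb R^n_+:\sum_i x_i=1\}$ with $n\ge2$. A pair of maps $g,\tilde g:Q\to\mathbb R^n$ is *admissible* if, for all $x,y\in Q$,

$$\langle g(x)-g(y),x-y\rangle\ge0,\qquad \|g(x)-g(y)\|_\infty\le L\|x-y\|_1,\qquad \|\tilde g(x)-g(x)\|_\infty\le\delta .$$

This is the error model of [1, Example 1]. A method knows $n,L,\delta$, evaluates $\tilde g$ at adaptively chosen points of $Q$, and returns a point of $Q$. Its other computations are unrestricted. Gaps always refer to the true operator $g$.

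**Definition 1.** $N_K(n,\kappa)$ is the least $N$ such that some randomized method with at most $N$ calls achieves $\operatorname{Gap}\le K\delta$ with probability at least $2/3$ on every admissible pair.

By scaling, this number depends on $L$ and $\delta$ only through $\kappa$.

**Example 1 (weak solutions).** Let $V$ be the Bregman divergence of the entropy. Then

$$\langle\tilde g(y)-\tilde g(x),y-z\rangle\le LV(y,x)+LV(z,y)+2\delta\|y-z\|_1.$$

Apply the Mirror Prox estimate ([2]; [1, Theorem 1] with constant parameters). After $T$ iterations with step $1/L$, using $2T$ calls, it gives points $y_1,\dots,y_T$ such that

$$\frac1T\sum_{k=1}^T\langle g(y_k),y_k-u\rangle\le\frac{L\ln n}{T}+6\delta\qquad\forall u\in Q. \tag{1}$$

Here $4\delta$ comes from the error term above and $2\delta$ from replacing $\tilde g$ by $g$. For $T=\lceil\kappa\ln n\rceil$, the average of the $y_k$ therefore has weak gap at most $7\delta$.

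**Example 2 (affine operators).** If $g$ is affine and monotone, then $y\mapsto\langle g(y),y-u\rangle$ is convex. So (1) also bounds the strong gap of the average. The effect studied here is nonlinear and cannot be seen on matrix games.

**Example 3 (population games).** Let $g_i(x)$ be the cost of strategy $i$ in the population state $x$. Then $\operatorname{Gap}(x)$ is the average saving from switching to a best strategy. One oracle call evaluates it within $2\delta$. Thus the solutions that we show to be hard to find are easy to check.

Below, $a^+=\max\{a,0\}$, $a^-=\max\{-a,0\}$ and $\chi(a)=\min\{1,a^+\}$. The symbol $\Delta$ denotes the difference of a quantity at two given inputs.

## 3 Methods for Strong Solutions with Inexactness

We begin with a simple restart scheme, a homothetic analogue of recursive regularization [11, 4].

**Proposition 1.** *Let $m=\lceil\log_2\kappa\rceil$. A deterministic method reaches $\operatorname{Gap}\le(7m+6)\delta$ in at most $4\kappa\ln n+2m+1$ calls.*

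*Proof.* Put $g_0=g$. Given a monotone $2^{-j}L$-Lipschitz operator $g_j$ with $j<m$, use $\lceil2^{-j}\kappa\ln n\rceil$ iterations in (1) to find $u_j$ with weak gap at most $7\delta$ for $g_j$. Put $g_{j+1}(s)=g_j((u_j+s)/2)$. This operator is monotone and $2^{-j-1}L$-Lipschitz, and it inherits the oracle.

Finally, evaluate $g_m$ inexactly at any point, and let $s_m\in Q$ minimize the resulting linear form. This form is within $3\delta$ of $g_m(s_m)$, so $\langle g_m(s_m),s_m-u\rangle\le6\delta$ for all $u\in Q$.

Define $s_j=(u_j+s_{j+1})/2$ and return $x=s_0$. Then $g(x)=g_j(s_j)$ for every $j$, and

$$\langle g(x),s_j-s_{j+1}\rangle=\langle g_j(s_j),u_j-s_j\rangle\le7\delta .$$

Summation proves the claim. ∎

To remove the logarithm we use a method with long memory. Put $q=\max\{2,\ln n\}$ and $p=q/(q-1)$. Then $\|\cdot\|_q\le e\|\cdot\|_\infty$ and $\|\cdot\|_1\le e\|\cdot\|_p$.

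We need one classical fact. There is an absolute constant $C_0\ge1$ such that the discrete Hilbert transform

$$(Hf)_t=\sum_{j\ne0}f_{t-j}/j$$

has norm at most $C_0q$ on $\ell^2(\mathbb Z;\ell_p^n)$. This follows from the vector-valued Calderón–Zygmund inequality on the line [12, Sect. 5.6]: applying it to step functions and averaging over unit intervals gives the kernel $1/j$ up to a summable error.

Set $\alpha=1/(2C_0q)$ and $\eta=1/(100L)$. Write $(1-\zeta)^\alpha=1-\sum_{j\ge1}b_j\zeta^j$, so that $b_j>0$ and $\sum_j b_j=1$.

> **Algorithm 1.** Proximal method with fractional averaging.
>
> **Input:** $x_0\in Q$, $N$.
>
> 1. For $t=1,\dots,N$ compute
> $$z_t=x_0+\sum_{j=1}^{t-1}b_j(x_{t-j}-x_0),\qquad x_t=\arg\min_{x\in Q}\Big\{\langle\tilde g(z_t),x\rangle+\frac{\|x-z_t\|_p^2}{2\eta}\Big\}.$$
> 2. Return the point $x_t$ with the smallest $\|x_t-z_t\|_p$.

Each $z_t$ is a convex combination of earlier points, so it lies in $Q$. The analysis follows the multiplier idea of Zames and Falb [13].

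**Theorem 1.** *With $N=\lceil2(100\kappa)^{2/\alpha}\rceil=n^{O(\log\kappa)}$, Algorithm 1 returns a point with $\operatorname{Gap}\le72\delta$.*

*Proof.* For $t\in I=\{1,\dots,N\}$ put $f_t=x_t-x_0$ and $u_t=(z_t-x_t)/\eta$. Let $w_t$ be the gradient of $\frac12\|\cdot\|_p^2$ at $u_t$. Then $\|w_t\|_q=\|u_t\|_p$ and $\langle w_t,u_t\rangle=\|u_t\|_p^2$.

Let $\mathcal N_Q$ denote the normal cone. By optimality of $x_t$,

$$v_t:=w_t-\tilde g(z_t)+g(x_t)\in g(x_t)+\mathcal N_Q(x_t),\qquad \|v_t-w_t\|_q\le3\delta+\tfrac1{10}\|w_t\|_q. \tag{2}$$

Extend $f,u,v,w$ by zero outside $I$. We measure primal sequences in $\ell^2(\ell_p)$ and dual ones in $\ell^2(\ell_q)$.

Let $(Df)_t=f_t-\sum_j b_jf_{t-j}$. For $0<\omega<2\pi$, the Fourier symbols of $D$ and $H$ are $(2\sin\frac\omega2)^\alpha e^{i\alpha(\pi-\omega)/2}$ and $-i(\pi-\omega)$. The operator $U=\exp(\alpha H/2)$ satisfies $\|U-\mathrm{Id}\|\le1/2$, and $\Lambda=UD$ has symbol $(2-2\cos\omega)^{\alpha/2}$. Expanding this symbol in powers of $\cos\omega$ shows that

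$$(\Lambda f)_t=\sum_s\lambda_{t-s}(f_t-f_s),\qquad \lambda_j=\lambda_{-j}\ge0,\qquad \sum_j\lambda_j<\infty .$$

Let $\phi$ be the indicator of $I$. Its first difference has squared $\ell^2$-norm $2$. Hence Parseval's identity and Jensen's inequality give

$$\|D\phi\|_2=\|\Lambda\phi\|_2\le\epsilon\sqrt N,\qquad \epsilon:=(2/N)^{\alpha/2}\le1/(100\kappa).$$

By construction $Df=-\eta u+\varrho$, where $\varrho$ is supported on $t>N$ and $\|\varrho_t\|_p\le2|(D\phi)_t|$. Monotonicity of $g+\mathcal N_Q$ gives

$$0\le\frac12\sum_{s,t\in I}\lambda_{t-s}\langle v_t-v_s,f_t-f_s\rangle=\langle v,\Lambda f-(\Lambda\phi)f\rangle .$$

Since $\Lambda f=-\eta Uu+U\varrho$ and $\|f_t\|_p\le2$, it follows that

$$\eta\langle v,Uu\rangle\le5\epsilon\sqrt N\,\|v\|. \tag{3}$$

Let $W=\|w\|=\|u\|$, and suppose that $W>30\delta\sqrt N$. Then (2) gives $\|v-w\|\le W/5$, so

$$\langle v,Uu\rangle\ge \tfrac12W^2-\tfrac32\cdot\tfrac15W^2=\tfrac15W^2,\qquad \|v\|\le\tfrac65W.$$

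Now (3) yields $W\le3000L\epsilon\sqrt N\le30\delta\sqrt N$, a contradiction.

Thus the returned index has $\|w_t\|_q\le30\delta$, and $\|v_t\|_\infty\le36\delta$ by (2). Finally, $\langle g(x_t),x_t-y\rangle\le\langle v_t,x_t-y\rangle\le72\delta$ for every $y\in Q$. ∎

**Remark 1.** The iterations do not use $\delta$. Since $\delta$ may be replaced by any larger number, the proof gives $\operatorname{Gap}\le72\max\{\delta,\,100L(2/N)^{\alpha/2}\}$ for every $N$.

## 4 A General Scheme for Lower Bounds

Both lower bounds rest on one idea. Each coordinate of $g$ is a sum of $m$ bounded terms, which react to $x$ on $m$ different scales. At every point that a method can reach, some coordinate collects $m$ negative terms. Yet in each coordinate at most one nonzero term belongs to the part of the problem not yet revealed. An error of order $1$ can then protect a gap of order $m$.

We adapt the zero-chain technique [14, 15]. The triangular sums in Sections 5 and 6 come from Gossez's monotone operator on $\ell_1$ [16].

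Consider the letters $1,\dots,T$, each having one of $P$ colours. Let $\mathcal W$ be a set of nonempty words of length at most $m$, closed under taking nonempty prefixes. The *rank* of a word is its largest letter. Its *pattern* is its string of colours. For $z\in\mathbb R^{\mathcal W}$ put

$$\|z\|=\sum_{\text{patterns }c}\max\{|z_\omega|:\omega\text{ has pattern }c\}.$$

Given a map $h:\mathbb R_+^{\mathcal W}\to[-8,1]^{\mathcal W}$, call the word $\omega$ *active* at $z$ if $h_\omega(z)\ne0$.

**Definition 2.** The map $h$ is a *chain* with constant $L_0\ge1$ if the following conditions hold.

- **(C1)** $h$ is monotone and $\|\Delta h\|_\infty\le L_0\|\Delta z\|$.
- **(C2)** At every $z$, at most one word of each pattern is active, and $\sum_\omega z_\omega h_\omega(z)^-\le1$.
- **(C3)** Let $k\ge0$, and let $z$ vanish on all words of rank greater than $k$. Then for each pattern $c$ of length $m$, at most one active word of rank at least $k+2$ has a pattern that is a prefix of $c$.
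- **(C4)** If $z$ vanishes on all words of rank $T$, then there is a word of length $m$ with $h_\omega(z)\le-1$ for all its nonempty prefixes $\omega$.

**Lemma 1.** *Suppose that a chain exists. Put $\eta=1/(2m^2P^mL_0)$. Let an integer $t\ge1$ and a number $\rho\in(0,1)$ satisfy*

$$\min\{\rho/\eta,\ (e\rho/\eta)^{\eta t/2}\}\le\frac1{4T|\mathcal W|}. \tag{4}$$

*Put $n_0=\lceil\rho^{-m}(2t+8\ln(4|\mathcal W|))\rceil$. If $n\ge P^mn_0$, $\kappa\ge2m^2L_0+9mt$ and $m>9K+2$, then $N_K(n,\kappa)\ge T$.*

*Proof.* We may take $\delta=9$.

*The operator.* Assign $n_0$ separate coordinates of $\mathbb R^n$ to each pattern of length $m$. A word *fits* the coordinate $v$ if its pattern is a prefix of the pattern of $v$. No word fits an unassigned coordinate.

For each fitting pair $(\omega,v)$, draw an independent bit that equals $1$ with probability $\rho$. Let $S_\omega$ consist of the coordinates $v$ that $\omega$ fits and for which the bits of all nonempty prefixes of $\omega$ equal $1$. Define

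$$(\Pi\xi)_\omega=\sum_{v\in S_\omega}\xi_v .$$

Then $\|\Pi\xi\|\le m\|\xi\|_1$. Obtain $\Pi_k$ from $\Pi$ by setting to zero the rows of rank greater than $k$. It depends only on the bits of words of rank at most $k$.

Define $\psi$ by $\psi(0)=0$ and $\psi'(a)=\chi(2-ta)$. This function is concave, and $a\psi'(a)\le\psi(a)\le\min\{a,2/t\}$ for $a\ge0$. For $x\in Q$ put

$$\xi_v=\psi(x_v),\qquad G_v=(\Pi^\top h(\Pi\xi))_v-m,\qquad g_v(x)=\psi'(x_v)\,G_v .$$

By (C2), the sum in $G_v$ has at most $m$ nonzero terms. Hence $-9m\le G_v\le0$, and the sum changes by at most $2mL_0\|\Delta z\|$ when the argument of $h$ changes by $\Delta z$. Therefore $g$ is Lipschitz with constant $2m^2L_0+9mt\le L$.

Since $G\le0$ and $\psi$ is concave, $\langle g(x),x'-x\rangle\le\langle G,\xi'-\xi\rangle$. Add the same inequality with $x$ and $x'$ exchanged. Monotonicity of $h$ then shows that $g$ is monotone.

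*The oracle.* Let $k(x)$ be the largest rank of a word with $(\Pi\xi)_\omega>\eta$, or $0$ if there is no such word. Put

$$g^k_v(x)=\psi'(x_v)\big((\Pi_{k+1}^\top h(\Pi_k\xi))_v-m\big),\qquad \tilde g(x)=g^{k(x)}(x).$$

There are at most $mP^m$ patterns. So for $k=k(x)$ we have $\|\Pi\xi-\Pi_k\xi\|\le mP^m\eta$, and

$$\|\Pi^\top h(\Pi\xi)-\Pi^\top h(\Pi_k\xi)\|_\infty\le1. \tag{5}$$

By (C3), replacing $\Pi^\top$ with $\Pi_{k+1}^\top$ changes each coordinate by at most $8$ more. Thus $(g,\tilde g)$ is admissible for every choice of the bits.

*The run.* Fix the random choices of a method that makes $T-1$ calls at $x^1,\dots,x^{T-1}$ and returns $x^T$. Consider a simulated run in which call $j$ is answered by $g^k(x^j)$, where $k$ is defined like $k(x^j)$ but using only words of rank less than $j$. By induction, $x^j$ depends only on the bits of words of rank less than $j$.

Condition on these bits, and let $\omega$ have rank at least $j$. At $x^j$, the number $(\Pi\xi)_\omega$ is a sum of independent terms in $[0,2/t]$, with total mean at most $\rho$. By the Markov and Chernoff inequalities, it exceeds $\eta$ with probability at most the left side of (4).

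So with probability at least $3/4$ we have $k(x^j)<j$ for all $j\le T$. On this event the simulated and true runs coincide, and $k(x^T)<T$.

For a word of length $m$, the number $|S_\omega|$ is binomial with mean $n_0\rho^m$. By Chernoff's inequality, with probability at least $3/4$ all these sets have at least $t$ elements.

*The gap.* Suppose that all these sets have at least $t$ elements, and let $k=k(x)<T$. Take the word $\omega$ given by (C4) at $\Pi_k\xi$. Some $v\in S_\omega$ has $x_v\le1/t$, and so $\psi'(x_v)=1$. By (C2), the prefixes of $\omega$ are the only active words that fit $v$. Thus (5) gives $g_v(x)\le-2m+1$. On the other hand,

$$\langle g(x),x\rangle\ge-m-\langle h(\Pi\xi)^-,\Pi\xi\rangle\ge-m-1 .$$

Hence $\operatorname{Gap}(x)\ge m-2>K\delta$.

The method therefore fails with probability at least $1/2$ over the bits and its own random choices. By averaging, it fails with probability at least $1/2$ on one fixed admissible pair. ∎

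**Remark 2.** For the pair just selected, $\tilde g(x)=g(x)$ when $k(x)=T$, and $\operatorname{Gap}(x)>K\delta$ otherwise. So both lower bounds below remain valid under the extra promise $\|\tilde g(x)-g(x)\|_\infty\le\operatorname{Gap}(x)/K$ for all $x\in Q$.

## 5 Quasi-Polynomial Lower Bound

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $K\ge1$, $s\ge1$ is an integer, $\kappa\ge2^{CKs}$ and $n\ge2^{CK^2s}$, then*

$$N_K(n,\kappa)\ge2^{s^2}.$$

We build a chain with at least $2^{s^2}$ letters but only $s2^s$ colours. It works like a counter with $s$ digits: each value of the leading digits switches on a new problem for the next digit.

*Proof.* Put $m=\lceil9K\rceil+3$, $B=2^s$ and $\Gamma=2^{12s}$. The letters are the nonempty sequences of length at most $s$ with entries in $\{1,\dots,B\}$. We number them lexicographically, with a sequence preceding its extensions. Thus $2^{s^2}\le T\le2^{s^2+1}$. The colour of a letter consists of its length and its last entry, so $P=sB$. Let $\mathcal W$ contain all words of length $1,\dots,m$.

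*Construction.* For a possibly empty word $w$ with $|w|<m$, the *block* $w$ consists of the words $wu$, where $u$ is a letter. Put $R_w=\Gamma^{-|w|-1}$.

For a possibly empty sequence $\beta$ with $|\beta|<s$, the *group* $(w,\beta)$ consists of the $B$ words of this block whose last letters are $(\beta,1),\dots,(\beta,B)$. Denote their variables by $z_1,\dots,z_B$. The group has scale $r=R_w128^{-|\beta|}$ and an amplitude $a\in[0,1]$, specified below. Define

$$p_i=\Big(a-\frac1r\sum_{l\ge i}z_l\Big)^+,\qquad i=1,\dots,B+1,$$

so that $p_1\le\dots\le p_{B+1}=a$. If $\omega$ is the $i$-th word of the group, write $p_\omega=p_i$ and set $h_\omega=-8p_\omega$.

The amplitudes are defined recursively. The child group $(w,(\beta,i))$ has amplitude

$$\chi\big(8(p_{i+1}-p_i)-4\big). \tag{6}$$

The group $(w,\varnothing)$ has amplitude $b_w$, where $b_\varnothing=1$ and

$$b_{wu}=\chi\Big(\min\big\{8b_w-7,\ \ 8p_{wu},\ \ 2-8\max_{u'<u}p_{wu'}\big\}\Big). \tag{7}$$

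An empty maximum equals $0$.

*Condition (C2).* The increments $p_{i+1}-p_i$ sum to at most $a\le1$. By (6), at most one child of a group has positive amplitude, and none does if $a=0$. So each block has at most one active word for each colour of the last letter. By (7), all nonempty prefixes of an active word are active. Induction shows that at most one word of each pattern is active.

In a group, put $y_i=r(p_{i+1}-p_i)$. Then

$$0\le y_i\le z_i,\qquad p_i(z_i-y_i)=0. \tag{8}$$

Hence $\sum_i z_ip_i\le\sum_i y_i\le r$, and block $w$ contributes at most $2R_w$ to $\sum_\omega z_\omega p_\omega$. At most $P^j$ blocks with $|w|=j$ contribute. Therefore

$$\sum_\omega z_\omega h_\omega^-\le16\sum_{j\ge0}P^j\Gamma^{-j-1}\le1.$$

*Condition (C1).* By (8), $\Delta p_i\,\Delta(z_i-y_i)\le0$. So in each group

$$-\sum_{i=1}^B\Delta p_i\Delta z_i\ge r\sum_{i=1}^B\Delta p_i(\Delta p_i-\Delta p_{i+1})=\frac r2\big(\mathcal D-(\Delta a)^2\big),$$

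where

$$\mathcal D=(\Delta p_1)^2+\sum_{i=1}^B(\Delta p_{i+1}-\Delta p_i)^2.$$

By (6), the squared changes of the children's amplitudes sum to at most $64\mathcal D$, while their scale is $r/128$. Also $(\Delta p_i)^2\le(B+1)\mathcal D$ for all $i\le B+1$.

Put $E_w=\max\{|\Delta b_w|,\max_u|\Delta p_{wu}|\}$. Summing over the groups of block $w$ gives

$$-\sum_u\Delta p_{wu}\Delta z_{wu}\ge\frac14\sum_{\text{groups}}r\mathcal D-\frac{R_w}2(\Delta b_w)^2\ge16\cdot2^{-8s}R_wE_w^2-\frac{R_w}2(\Delta b_w)^2 .$$

By (7), $|\Delta b_{wu}|\le8E_w$, and this difference is nonzero for at most $2P$ letters $u$. Hence

$$\sum_u\frac{R_{wu}}2(\Delta b_{wu})^2\le\frac{64P}{\Gamma}R_wE_w^2\le8\cdot2^{-8s}R_wE_w^2 .$$

Sum over all blocks and use $\Delta b_\varnothing=0$. This yields

$$-\langle\Delta p,\Delta z\rangle\ge\Gamma^{-m-1}\|\Delta p\|_\infty^2 .$$

So $h$ is monotone. By (C2), the left side is at most $2\|\Delta p\|_\infty\|\Delta z\|$. Thus (C1) holds with $L_0=16\Gamma^{m+1}$.

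*Conditions (C3) and (C4).* Let $z$ vanish on all ranks greater than $k$, where $k<T$. We claim:

> If $b_w\ge7/8$, then $p_{wu}\ge1/4$ for some letter $u\le k+1$.

Let $u^*$ be the letter number $k+1$. Start from $\beta=\varnothing$ and follow the entries of $u^*$. Suppose that the group $(w,\beta)$ has amplitude $a\ge7/8$ and that $(\beta,i)$ is an initial segment of $u^*$. The letters $(\beta,l)$ with $l>i$ come after $u^*$, so $p_{i+1}=a$.

If $(\beta,i)=u^*$, then also $p_i=a$, and we are done. Otherwise either $p_i\ge1/4$, and we are done, or the child group has amplitude $1$ by (6), and we continue. This proves the claim.

The claim and (7) give $b_{wu}=0$ for every $u\ge k+2$. So a word of rank at least $k+2$ has no active proper extension. By the proof of (C2), the active words whose patterns are prefixes of a given pattern are prefixes of one another. This proves (C3).

If $b_w=1$, the claim shows that there is a first letter $u$ with $p_{wu}\ge1/8$. For this letter $h_{wu}\le-1$, and $b_{wu}=1$ by (7). Starting from the empty word gives (C4).

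*Parameters.* In Lemma 1 we have $1/\eta=2^{O(ms)}$ and $\ln(4T|\mathcal W|)=O(ms^2)$. Take $\rho=\eta/e^2$ and $t=\lceil2\eta^{-1}\ln(4T|\mathcal W|)\rceil$. Then (4) holds, $2m^2L_0+9mt=2^{O(ms)}$ and $P^mn_0=2^{O(m^2s)}$. Since $m=O(K)$, the theorem follows. ∎

**Corollary 1.** *For fixed $K\ge72$ and $a>0$,*

$$N_K(n,n^a)=n^{\Theta(\log n)}.$$

*The lower bound holds for every fixed $K\ge1$. Moreover, $N_K(n,n)$ is superpolynomial in $n$ whenever $1\le K=o(\log^{1/4}n)$.*

*Proof.* Apply Theorem 2 with $s=\lfloor\min\{a,1\}\log_2n/(CK^2)\rfloor$, and use Theorem 1 for the upper bound. ∎

## 6 Logarithmic Accumulation of the Error

In Theorem 2 the Lipschitz constant grows with the length of the chain. We now construct chains of any length whose constant depends only on $m$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. If $K\ge1$, $T\ge2$ is an integer, $\kappa\ge2^{CK}$ and $n\ge T^{CK^2}$, then $N_K(n,\kappa)\ge T$.*

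We use an auxiliary device. A *queue* has items $\nu=1,\dots,M$ with supplies $z_\nu\ge0$, barriers $\theta_\nu\ge0$ and accepted amounts $y_\nu\in[0,z_\nu]$. Put $\sigma_\nu=y_1+\dots+y_\nu$ and $\sigma_0=0$. We require that $y_\nu=0$ if $\sigma_\nu>\theta_\nu$, and that $y_\nu=z_\nu$ if $\sigma_\nu<\theta_\nu$.

**Lemma 2.** *In a queue,*

$$\sigma_M\le\max_\nu\theta_\nu,\qquad \max_\nu|\Delta\sigma_\nu|\le\|\Delta z\|_1+\|\Delta\theta\|_\infty.$$

*Suppose also that $\theta^*\ge0$, that $\theta_\nu\le\theta^*$ on a set $S$ of items, and that $\theta_\nu\ge\theta^*$ outside $S$. Then*

$$\sum_{\nu\in S}y_\nu=\max_{0\le\nu\le M}\Big(\min\{\sigma_\nu,\theta^*\}-\sum_{\mu\le\nu,\ \mu\notin S}z_\mu\Big). \tag{9}$$

*Proof.* The number $\sigma_\nu$ is the median of $\sigma_{\nu-1}$, $\theta_\nu$ and $\sigma_{\nu-1}+z_\nu$. The first two claims follow by induction.

Let $F_\nu$ be the expression maximized in (9), so that $F_0=0$. If $\nu\in S$, then $F_\nu-F_{\nu-1}=y_\nu$, because $y_\nu>0$ forces $\sigma_\nu\le\theta^*$. If $\nu\notin S$, then $F_\nu\le F_{\nu-1}$, with equality when $\sigma_\nu<\theta^*$.

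Thus every $F_\nu$ is at most $\sum_{\mu\in S}y_\mu$. Equality holds at the last $\nu\in S$ with $y_\nu>0$, since all earlier partial sums are below $\theta^*$. If there is no such item, it holds at $\nu=0$. ∎

*Proof of Theorem 3.* Put $m=\lceil9K\rceil+3$ and $r_j=20^{-j-1}$, so that $\sum_{j>l}r_j\le r_l/19$. Give every letter its own colour. Then $P=T$ and $\|z\|=\|z\|_1$.

Let $\mathcal W$ consist of the nondecreasing words $\omega=(i_1,\dots,i_j)$ with $1\le j\le m$. Put $i_0=1$. Let $\pi(\omega)$ be the smallest $l\ge0$ with $i_l=i_{j-1}$.

*Construction.* Each word $\omega$ has two auxiliary variables $y_\omega,y'_\omega$, which we arrange in lists.

- The list $l$, for $1\le l\le m$, contains the $y_\omega$ with $|\omega|=l$.
- The list $(l,j)$, for $0\le l<j\le m$, contains the $y'_\omega$ with $\pi(\omega)=l$ and $|\omega|=j$.

Each list is ordered by decreasing last letter, with a fixed rule for ties. Let $\sigma_\omega$ and $\sigma'_\omega$ be the partial sums of the lists up to and including $y_\omega$ and $y'_\omega$. Let $\Sigma_l$ and $\Sigma_{lj}$ be their totals. Put $A_0\equiv r_0$, and for $l\ge1$ put

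$$A_l(i)=\sum\{y_\omega:\ |\omega|=l,\ \text{last letter}\ge i\},$$

$$W_l(i)=\sum\{y'_\omega:\ \pi(\omega)=l,\ \text{penultimate letter}>i+1\}.$$

For $\omega=(i_1,\dots,i_j)$ and $l=\pi(\omega)$, define the affine costs

$$c_\omega=\frac{\sigma_\omega-3W_j(i_j)}{r_j}-1,\qquad c'_\omega=\frac{\sigma'_\omega}{r_j}-\frac{3A_l(i_{j-1}-1)}{r_l}.$$

The linear part of the map $(y,y')\mapsto(c,c')$ has a positive definite quadratic form. Indeed, a list with total $\Sigma$ satisfies $\sum_\nu y_\nu\sigma_\nu=\frac12\Sigma^2+\frac12\sum_\nu y_\nu^2$. For $l\ge1$, each variable of list $l$ meets each variable of list $(l,j)$ in exactly one of the terms $A_l$, $W_l$. So, apart from a positive diagonal form, the quadratic form is at least

$$\sum_{l\ge1}\Big[\frac{\Sigma_l^2}{2r_l}+\sum_{j>l}\Big(\frac{\Sigma_{lj}^2}{2r_j}-\frac{3\Sigma_l\Sigma_{lj}}{r_l}\Big)\Big]\ge\sum_{l\ge1}\frac{\Sigma_l^2}{2r_l}\Big(1-\frac9{19}\Big)\ge0 .$$

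Given $z\ge0$, let $(y,y')$ be the unique solution of the VI with operator $(c,c')$ on the box $0\le y,y'\le z$. It satisfies

$$c_\omega^+y_\omega=0,\qquad c_\omega^-(z_\omega-y_\omega)=0, \tag{10}$$

and the same relations with primes. Set

$$h_\omega(z)=1-c_\omega^--(c'_\omega)^-.$$

By (10), every list is a queue. The barrier of $y_\omega$ is $r_j+3W_j(i_j)$, and that of $y'_\omega$ is $3(r_j/r_l)A_l(i_{j-1}-1)$.

*The range of $h$ and condition (C2).* For $l\ge1$, Lemma 2 gives

$$\Sigma_l\le r_l+3\sum_{j>l}\Sigma_{lj},\qquad \Sigma_{lj}\le3(r_j/r_l)\Sigma_l.$$

Hence $\Sigma_l\le2r_l$ and $\Sigma_{lj}\le6r_j$. The last bound also holds for $l=0$. It follows that $c\ge-2$, $c'\ge-6$ and $-7\le h\le1$. By (10),

$$\sum_\omega z_\omega h_\omega^-\le2\sum_l\Sigma_l+6\sum_{l<j}\Sigma_{lj}\le\sum_{j\ge1}(4+36j)r_j\le1 .$$

Distinct words have distinct patterns, so (C2) holds.

*Condition (C1).* By (10),

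$$-\langle\Delta(c^-),\Delta z\rangle\ge-\langle\Delta(c^-),\Delta y\rangle\ge\langle\Delta c,\Delta y\rangle .$$

Add the primed inequality and use positive definiteness. This shows that $h$ is monotone.

Put $\zeta=\|\Delta z\|_1$, $a_l=\max_i|\Delta A_l(i)|$ and $w_l=\max_i|\Delta W_l(i)|$. Each $A_l(i)$ with $l\ge1$ is a partial sum of list $l$. So Lemma 2 gives $a_l\le\zeta+3w_l$.

Since $A_l$ is nonincreasing, (9) applies to the part of $W_l(i)$ in list $(l,j)$, with $\theta^*=3(r_j/r_l)A_l(i)$. This part therefore changes by at most $2\zeta_{lj}+3(r_j/r_l)a_l$, where $\zeta_{lj}$ is the $\ell_1$-change of the supplies in that list. Summing over $j$ gives $w_l\le2\zeta+\frac3{19}a_l$.

Thus $a_l\le14\zeta$ and $w_l\le5\zeta$, while $a_0=0$. Another application of Lemma 2 gives

$$|\Delta c_\omega|\le\frac{\zeta+6w_j}{r_j}\le\frac{31\zeta}{r_j},\qquad |\Delta c'_\omega|\le\frac\zeta{r_j}+\frac{6a_l}{r_l}\le\frac{6\zeta}{r_j}.$$

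So (C1) holds with $L_0=37\cdot20^{m+1}$, which does not depend on $T$.

*Condition (C3).* Let $z$ vanish on all ranks greater than $k$, and let $i_j\ge k+2$. Then $\sigma_\omega=\sigma'_\omega=W_j(i_j)=0$, so

$$h_\omega=-3A_l(i_{j-1}-1)/r_l.$$

If also $i_{j-1}\ge k+2$, then $l\ge1$ and this value is zero. Hence, along any word, only the first prefix of rank at least $k+2$ can be active.

*Condition (C4).* Let $Z_j(i)$ be the sum of $z_\omega$ over words of length $j$ with last letter at least $i$. Choose successively $i_j$ as the least $i\ge i_{j-1}$ with $Z_j(i)\le r_j$. It exists because $Z_j(T)=0$. For $\omega=(i_1,\dots,i_j)$ we then have $\sigma'_\omega\le r_j$.

Let $l=\pi(\omega)$. We claim that $A_l(i_{j-1}-1)\ge r_l$. This is clear for $l=0$. If $l\ge1$, then $i_{j-1}=i_l>i_{l-1}$, so minimality of $i_l$ gives $Z_l(i_l-1)>r_l$. Either all supplies in this sum are fully accepted in list $l$, or the partial sum at one of these items reaches its barrier, which is at least $r_l$. The claim follows in both cases.

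Thus $c'_\omega\le1-3$, and $h_\omega\le-1$.

*Parameters.* Apply Lemma 1 with $t=1$ and $\rho=\eta/(4T|\mathcal W|)=T^{-O(m)}$. Then $2m^2L_0+9mt=2^{O(m)}$ and $P^mn_0=T^{O(m^2)}$. ∎

**Corollary 2.** *Let $C$ be the constant of Theorem 3, and fix $\kappa\ge2^C$. As $n\to\infty$, guaranteeing strong gap $C^{-1}\delta\log_2\kappa$ requires $n^{\Omega(1/\log^2\kappa)}$ calls. Strong gap $(7\lceil\log_2\kappa\rceil+6)\delta$ is reached in $O(\kappa\log n)$ calls.*

*Proof.* Apply Theorem 3 with $K=C^{-1}\log_2\kappa$, and use Proposition 1. ∎

## 7 Conclusion

On the simplex, worst-case inexactness separates the weak and strong forms of a monotone Lipschitz VI. Weak gap $O(\delta)$ costs $O(\kappa\log n)$ calls. With this order of effort, and for large $n$ and $\kappa$, the best strong gap is $\Theta(\delta\log\kappa)$ once $n$ is sufficiently large relative to $\kappa$. Strong gap $O(\delta)$ is attainable, but it costs $n^{\Theta(\log n)}$ calls when $\kappa$ is a fixed positive power of $n$. The lower bounds allow the method to know $L$ and $\delta$, so no adaptation to these parameters can overcome them.

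Two questions remain open. For $\kappa=n$, the least amplification achievable with polynomially many calls lies between orders $\log^{1/4}n$ and $\log n$, and we have not determined it. Also, our hard operators are general monotone operators, and we do not know whether the same lower bounds hold for operators of convex-concave saddle point problems.
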